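# How Much a Gibbs Classifier Reveals About Its Training Set, and How This Depends on Redrawing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier based on Catoni's posterior can draw its hypothesis once, or draw a new one for every prediction. We determine, up to universal constants, how much an observer of its predictions can overfit the training set, for these two policies and for every periodic policy between them. With $n$ examples and inverse temperature $\gamma\le n$, redrawing at every prediction is safe exactly up to order $n^3/\gamma^2$ predictions, although Differential Privacy (DP) is lost after order $n^2/\gamma^2$. Reusing each draw for a few predictions can be much worse than either extreme. For $\gamma\asymp\sqrt n$, a period of $\log_2 n$ lowers the threshold from $n^2$ predictions to $n\log n$.

## 1 Introduction

The Boltzmann posterior of Catoni [1] can be turned into a classifier in two ways. Oneto, Ridella and Anguita [2] compared them under the names CDP, which keeps a single draw, and CGC, the Gibbs classifier which uses a new draw for each input. Their bounds, like those of [3, 4, 5], concern the risk of the classifier itself.

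Predictions are also read and reused, for instance to train a second model which is then validated on the original data. For CDP this adds no danger, since every prediction is a function of one private draw. For CGC each prediction is a new access to the training set. In this paper we ask how quickly these accesses allow overfitting, and whether it helps to redraw less often.

The general tools for this question are DP and description length [6, 7, 8, 9, 10]. Privacy of individual predictions is studied in [11]. For $k$ predictions of CGC, composition gives an expected generalization gap of order $\sqrt k\,\gamma/n$, and counting the answer bits gives $\sqrt{k/n}$. To our knowledge these are the best available rates for arbitrary hypothesis spaces. Both let the revealed information grow linearly in $k$.

We will show that it grows at most as $\sqrt k$, and that the worst-case gap is of order

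$$\min\left\{1,\ \frac{\sqrt k\,\gamma}{n},\ \sqrt{\frac kn},\ \left(\frac{k\gamma^2}{n^3}\right)^{1/4}\right\}.\tag{1}$$

At the scale $\gamma\asymp\sqrt n$ prescribed in [2], this raises the number of safe predictions from order $n$ to order $n^2$. We will obtain (1) as a special case of the exact rate for a classifier which redraws every $b$ predictions. Finally, we will show on an example that this rate is not monotone in $b$.

## 2 Randomized Predictions and Generalization

Let $S=((X_1,Y_1),\dots,(X_n,Y_n))$ be an i.i.d. sample in $\mathcal X\times\{-1,+1\}$. For a classifier $h:\mathcal X\to\{-1,+1\}$, let $L(h)$ be its probability of error and $\widehat L(h)$ its error rate on $S$. A posterior assigns to each sample $s$ a distribution $Q_s$ on a space $\mathcal F$ of classifiers. A prior is a distribution $P$ on $\mathcal F$ which may depend on the data generating distribution but not on $S$.

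All maps are assumed measurable. We write $\mathrm{KL}$ for the Kullback-Leibler divergence and $\mathrm I$ for mutual information, both in nats.

**Definition 1.** *The classifier with period $b$ answers $k=mb$ queries as follows. Given $S$, it draws $F_1,\dots,F_m$ independently from $Q_S$, and it labels the $t$-th block of $b$ queries with $F_t$. An observer chooses each query from the previous answers and an independent random seed $\omega$. From $\omega$ and the complete list $A$ of answers it then builds a classifier $H$, not necessarily in $\mathcal F$. Its gap is $\mathbb E[L(H)-\widehat L(H)]$.*

The Gibbs classifier is the case $b=1$, and a single draw is the case $m=1$. The observer may know the data generating distribution, the learning rule and the period. Let us recall how its gap is controlled by information.

**Theorem 1** ([12])**.** *The gap is at most $\sqrt{\mathrm I(S;\omega,A)/(2n)}$.*

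Fix the seed, and let $W_Q(a)$ be the probability of the answers $a$ when the posterior equals $Q$. The next result compares $W_Q$ with the answers of a committee of only $r$ hypotheses.

**Theorem 2.** *Let $c=2^b$. For every prior $P$ and integer $r\ge0$ there is a distribution $R$ on the answers such that, for all $Q$ and all $a$,*

$$W_Q(a)\le R(a)\,\exp\left(r\,\mathrm{KL}(Q\|P)+m\ln\frac{r+c}{r+1}\right).\tag{2}$$

*Proof.* Write $a=(a_1,\dots,a_m)$ with $a_t\in\{-1,+1\}^b$. Let $E_t(a)$ be the set of hypotheses which reply $a_t$ in block $t$ when the earlier replies are $a_1,\dots,a_{t-1}$. As $a_t$ varies, these $c$ sets partition $\mathcal F$, even if the queries are adaptive within the block. Moreover $W_Q(a)=\prod_t p_t$, where $p_t=Q(E_t(a))$.

For $g=(g_1,\dots,g_r)\in\mathcal F^r$, let $N_t$ count the $g_i$ in $E_t(a)$, and set

$$V_g(a)=\prod_{t=1}^m\frac{N_t+1}{r+c},\qquad R(a)=\mathbb E_{g\sim P^r}V_g(a).$$

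The $t$-th factor sums to one over $a_t$, so $V_g$ and $R$ are probability distributions.

Fix $a$ with $W_Q(a)>0$. Under $g\sim Q^r$ the count $N_t$ is binomial with parameters $r$ and $p_t$, hence

$$\mathbb E\frac1{N_t+1}=\frac{1-(1-p_t)^{r+1}}{(r+1)p_t}\le\frac1{(r+1)p_t}.$$

Jensen's inequality gives $\mathbb E\ln(N_t+1)\ge\ln((r+1)p_t)$. By the change of measure inequality,

$$\ln R(a)\ge\mathbb E_{g\sim Q^r}\ln V_g(a)-r\,\mathrm{KL}(Q\|P)\ge\ln W_Q(a)-m\ln\frac{r+c}{r+1}-r\,\mathrm{KL}(Q\|P).\qquad\square$$

The ingredients of this proof are known. Replacing a mixture by a sampled committee is Maurey's method, used for margin bounds in [13, 14]. The added unit is Laplace's rule, and a related cost, proportional to the number of possible replies, appears in Blanc's analysis of subsampling [15]. Inequality (2) can also be read as a regret bound for the logarithmic loss, where square-root regret is known for finite mixtures and for linear classes [16, 17].

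Because (2) holds for every $a$, it transfers arbitrary events, as the theorem of [6] does for DP algorithms.

**Corollary 1.** *Suppose that $\mathbb P\{\mathrm{KL}(Q_S\|P)>K\}\le\delta$ for some $K>0$. Let $D(\omega,a)$ be sets of samples with $\mathbb P\{S\in D(\omega,a)\}\le\beta$ for every fixed $(\omega,a)$. Then*

$$\mathbb P\{S\in D(\omega,A)\}\le\delta+\beta\exp\left(2\sqrt{m(2^b-1)K}\right).$$

*Proof.* Fix $\omega$ and take $r=\lfloor\sqrt{m(c-1)/K}\rfloor$. When $\mathrm{KL}(Q_S\|P)\le K$, the exponent in (2) is at most

$$rK+\frac{m(c-1)}{r+1}\le2\sqrt{m(c-1)K}.$$

On this event, multiply (2) by the indicator of $S\in D(\omega,a)$, average over $S$ and sum over $a$. $\square$

For $\kappa>0$, let us define

$$w=\min\left\{\kappa,\ b,\ \ln\left(1+\sqrt{2^b\kappa/m}\right)\right\},\qquad\Lambda=\min\{n,\ mw\}.\tag{3}$$

**Corollary 2.** *If $\mathbb E\,\mathrm{KL}(Q_S\|P)\le\kappa/2$, then every observer satisfies $\mathrm I(S;\omega,A)\le3mw$, and its gap is at most $\sqrt{3\Lambda/(2n)}$.*

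*Proof.* The seed is independent of $S$, so we may condition on it. For any fixed distribution $R$ we have $\mathrm I(S;A)\le\mathbb E\,\mathrm{KL}(W_{Q_S}\|R)$. The choice $R=W_P$ gives $m\kappa/2$ by data processing, and the uniform distribution gives $mb\ln2$.

For the third term in (3), put $u=\sqrt{c\kappa/m}$ and $v=\ln(1+u)$, and take $R$ from Theorem 2 with $r=\lfloor mv/\kappa\rfloor$. Since $v\ge u/(1+u)$,

$$\frac{r+c}{r+1}\le1+\frac{u^2}{v}\le(1+u)^2.$$

Hence $\mathrm I(S;A)\le mv/2+2mv$. The last claim follows from Theorem 1 and from the fact that the gap never exceeds one. $\square$

Note that an $\epsilon$-DP learner $F$ satisfies $\mathrm I(S;F)\le n\epsilon^2/2$ on i.i.d. data [9]. Taking its marginal law as prior, Corollary 2 applies to every such learner with $\kappa=n\epsilon^2$.

## 3 Catoni's Classifier with Periodic Redrawing

Given a reference distribution $\pi$ on $\mathcal F$ and $\gamma>0$, the prior and the posterior of [1] are

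$$P(df)\propto e^{-\gamma L(f)}\pi(df),\qquad Q_S(df)\propto e^{-\gamma\widehat L(f)}\pi(df).\tag{4}$$

From now on $\kappa=\gamma^2/n$, and $w$ and $\Lambda$ are as in (3). We need a variant of the divergence estimate of [3], which we prove for completeness.

**Lemma 1.** *We have $\mathbb E\,\mathrm{KL}(Q_S\|P)\le\kappa/2$ and, for every $x>0$,*

$$\mathbb P\left\{\mathrm{KL}(Q_S\|P)>\kappa+\sqrt{\kappa^2+2\kappa x}\right\}\le e^{-x}.$$

*Proof.* Let $\Delta=L-\widehat L$ and $\psi(t)=\ln\mathbb E_Pe^{t\gamma(\Delta-\mathbb E_P\Delta)}$. This function is convex and nonnegative, so for $t>1$

$$\mathrm{KL}(Q_S\|P)=\psi'(1)-\psi(1)\le\frac{\psi(t)}{t-1}.$$

By Jensen's inequality and Hoeffding's lemma, $\mathbb E\psi(2)=\mathbb E\ln\mathbb E_Pe^{2\gamma\Delta}\le\kappa/2$.

For fixed $f$, the variable $\Delta(f)-\mathbb E_P\Delta$ is an average of $n$ independent centered terms, each with range of length at most two. Thus $\mathbb Ee^{\psi(t)}\le e^{t^2\kappa/2}$, and $\psi(t)\le t^2\kappa/2+x$ with probability at least $1-e^{-x}$. Choose $t=1+\sqrt{1+2x/\kappa}$. $\square$

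In order to show that Corollary 2 is optimal for (4), we introduce a family of problems $\Pi(J,d)$. The inputs are the pairs $(j,v)$, where $j\in\{1,\dots,J\}$ is called the cell and $v\in\mathbb F_2^d\setminus\{0\}$. The input is uniform, and the label is an independent fair sign. The reference distribution is uniform on the classifiers which are parities in each cell:

$$f_\alpha(j,v)=(-1)^{\alpha_j\cdot v},\qquad\alpha_1,\dots,\alpha_J\in\mathbb F_2^d.$$

The queries will depend only on the seed. We say that block $t$ *covers* $(j,v)$ if $v$ lies in the span of the vectors queried in cell $j$ during that block. In this case the answers determine $F_t(j,v)$. Thus $b$ answers from one draw can reveal $2^b-1$ of its labels.

Given an integer $M\ge1$, let $M'$ be the largest odd integer not exceeding $M$. If an input $x$ is covered by at least $M$ blocks, the *voting observer* sets $H(x)$ to the majority of the first $M'$ values so obtained. Otherwise it sets $H(x)=1$. Voting as a way to overfit is familiar from the attack on holdout sets in [18].

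**Lemma 2.** *Consider $\Pi(J,d)$ with $\gamma\le n$. Suppose that each input is covered by at least $M$ blocks with probability at least $1/2$, and that*

$$8M\left(e^{\kappa/J}-1\right)\le2^d-1.\tag{5}$$

*Then the gap of the voting observer is at least $\frac1{192}\min\{1,\sqrt{\kappa M/n}\}$.*

*Proof.* Every classifier has risk $1/2$, so by symmetry the gap equals $\frac12\mathbb E[Y_1H(X_1)]$. With $\theta=\gamma/(2n)$, the posterior is proportional to $\exp(\theta\sum_iY_if(X_i))$. Let $Q^-$ be obtained by deleting the term $i=1$, and let $\mu(x)=\mathbb E_{f\sim Q^-}f(x)$.

We first show that $\mu(X_1)$ is often small. Write $X_i=(j_i,v_i)$. Under $Q^-$ the cells are independent, and $\alpha_j$ takes the value $\xi\in\mathbb F_2^d$ with probability proportional to

$$q_\xi=\exp\Big(\theta\sum_{i\ge2:\ j_i=j}Y_i(-1)^{\xi\cdot v_i}\Big).$$

Denote the uniform average over $\xi$ by $\langle\cdot\rangle$. All $v_i$ are nonzero, so $\langle\ln q\rangle=0$ and $\langle q\rangle\ge1$. Parseval's identity gives

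$$\sum_{v\ne0}\mu(j,v)^2=\frac{\langle q^2\rangle}{\langle q\rangle^2}-1\le\langle q^2\rangle-1.$$

Since $2\theta\le1$, we have $\cosh2\theta-1\le4\theta^2$, and therefore

$$\mathbb Eq_\xi^2=\left(1+\frac{\cosh2\theta-1}{J}\right)^{n-1}\le e^{\kappa/J}.$$

As $X_1$ is independent of $Q^-$, condition (5) yields $\mathbb E\mu(X_1)^2\le1/(8M)$. Writing $\mu=\mu(X_1)$, with probability at least $1/2$ we have

$$|\mu|\le\frac1{2\sqrt{M'}}.\tag{6}$$

We now restore the first example. Let $\tau=\tanh\theta$. If $Y_1=\pm1$, the mean of $f(X_1)$ under $Q_S$ is

$$\mu_\pm=\frac{\mu\pm\tau}{1\pm\mu\tau}.$$

Both $\mu_+-\mu$ and $\mu-\mu_-$ are at least $\tau(1-|\mu|)\ge0$, and under (6) they are at least $\tau/2$.

Let $G(z)$ be the expected majority of $M'=2l+1$ independent signs of mean $z$. Then

$$G'(z)=M'\binom{2l}{l}4^{-l}(1-z^2)^l\ge0.$$

The coefficient of $(1-z^2)^l$ is at least $\sqrt{M'/2}$, because $\binom{2l}l4^{-l}\ge1/(2\sqrt l)$ for $l\ge1$. For $|z|\le1/\sqrt{M'}$ we also have $(1-z^2)^l\ge1-l/M'\ge1/2$. So $G'\ge\sqrt{M'}/3$ on this interval.

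Under (6), the interval of length $\min\{\tau,1/\sqrt{M'}\}$ centered at $\mu$ lies both in this interval and in $[\mu_-,\mu_+]$. Consequently

$$G(\mu_+)-G(\mu_-)\ge\tfrac13\min\{1,\tau\sqrt{M'}\}.$$

Let $C$ be the event that $X_1$ is covered at least $M$ times. The queries are independent of the sample and of the draws. Hence the complement of $C$ contributes zero to $\mathbb E[Y_1H(X_1)]$, and $C$ and (6) hold together with probability at least $1/4$. It follows that

$$\tfrac12\mathbb E[Y_1H(X_1)]=\tfrac14\mathbb E\big[\mathbf 1_C\,(G(\mu_+)-G(\mu_-))\big]\ge\tfrac1{48}\min\{1,\tau\sqrt{M'}\}.$$

Finally, $\tau\ge0.46\,\gamma/n$ and $M'\ge M/2$ give $\tau\sqrt{M'}\ge\frac14\sqrt{\kappa M/n}$. $\square$

We can now state the exact rate.

**Theorem 3.** *There is a universal constant $c_0>0$ such that the following holds for the posterior (4), for all integers $n,m,b\ge1$ and all $\gamma>0$.*

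*(i) For every $\mathcal F$, $\pi$, data generating distribution and observer, the gap is at most $\sqrt{3\Lambda/(2n)}$.*

*(ii) There is a problem with finite $\mathcal F$ and uniform $\pi$ on which an observer with nonadaptive queries has gap at least $c_0\sqrt{\Lambda/n}$.*

*(iii) If the queries must be drawn i.i.d. from the input distribution, (ii) still holds for $b=1$. For arbitrary $b$ it holds with $c_0e^{-\kappa/2}$ in place of $c_0$.*

*Proof.* Part (i) follows from Lemma 1 and Corollary 2.

For (ii) we use $\Pi(J,b)$ with some $J\le m$, and $M=\lfloor m/J\rfloor$. The observer devotes $M$ blocks to each cell, and in each of them it queries a basis of $\mathbb F_2^b$. Every input is then covered at least $M$ times. It remains to choose $J$.

Suppose first that $\gamma\le n$ and $4\kappa\le mw$. Take $J=\lceil4\kappa/w\rceil\le m$. Since $w\le\kappa$, we have $J\le5\kappa/w$, so

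$$\frac{mw}{10\kappa}\le M\le\frac{mw}{4\kappa}.$$

By convexity $e^{\kappa/J}-1\le(e^w-1)/4$. Using (3),

$$8M\left(e^{\kappa/J}-1\right)\le\frac m{2\kappa}\,w(e^w-1)\le\frac m{2\kappa}(e^w-1)^2\le2^{b-1}\le2^b-1.$$

Lemma 2 gives a gap of at least $\frac1{192}\sqrt{\Lambda/(10n)}$.

Suppose instead that $\gamma>n$ or $4\kappa>mw$. In both cases $\Lambda\le4\kappa$. Take $J=m$ and $M=1$, and put $\kappa'=\Lambda/16$ and $\gamma'=\sqrt{n\kappa'}\le\min\{\gamma,n\}$. Then

$$8\left(e^{\kappa'/m}-1\right)\le8\left(e^{b/16}-1\right)\le8\left(2^{b/8}-1\right)\le2^b-1.$$

At inverse temperature $\gamma'$, Lemma 2 gives a gap of at least $\frac1{768}\sqrt{\Lambda/n}$. When $M=1$ and all inputs have the same probability of being covered, the gap equals that probability times $\mathbb E[1/2-\widehat L(F_1)]$. This is nondecreasing in the inverse temperature, because

$$\frac d{d\gamma}\mathbb E_{Q_S}\widehat L=-\operatorname{Var}_{Q_S}\widehat L\le0.$$

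The bound therefore holds at $\gamma$ as well, which proves (ii).

For (iii), recall that a binomial variable is at least the integer part of its mean with probability at least $1/2$ [19]. If $b=1$, the problems above have $J$ inputs, and i.i.d. queries cover each of them a binomial number of times, with mean $m/J$. Both arguments thus apply unchanged.

For arbitrary $b$, put

$$M_0=\frac{mw}{\kappa},\qquad M=\left\lfloor\frac{M_0e^{-\kappa/2}}{16}\right\rfloor.$$

By (3), $M_0\le m$ and $M_0^2\le m2^b/\kappa$.

If $M=0$ or $\gamma>n$, then $e^{-\kappa}\Lambda\le16\min\{\kappa,1\}$. In this case the observer keeps only the first prediction. The result for $m=b=1$ gives a gap of at least a universal constant times $\sqrt{\min\{\kappa,1\}/n}$, which suffices.

Otherwise we use $\Pi(1,d)$, where $d$ is the least positive integer with $2^d-1\ge8M\kappa e^\kappa$. Then (5) holds. Let $\rho$ be the probability that a block covers a given input. It does not depend on the input, since invertible linear maps act transitively on nonzero vectors. We claim that $m\rho\ge M$.

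If $d=1$, then $\rho=1$ and the claim is clear. If $d\ge2$, minimality gives $2^d\le4(2^{d-1}-1)<32M\kappa e^\kappa$. The first $\min\{b,d\}$ queries of a block are linearly independent with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. Hence

$$\rho\ge\frac{2^{\min\{b,d\}}-1}{4(2^d-1)}\ge\frac18\min\{1,2^{b-d}\},\qquad m\rho\ge\min\left\{\frac{M_0}8,\ \frac{M_0^2e^{-\kappa}}{256M}\right\}\ge M.$$

The blocks are independent, so each input is covered at least $M$ times with probability at least $1/2$. Lemma 2 applies, and $\kappa M\ge e^{-\kappa/2}mw/32$ completes the proof. $\square$

Note that for $b=1$ we have $w\asymp\min\{\kappa,1,\sqrt{\kappa/k}\}$, which gives (1). Theorem 3, Theorem 1 and Corollary 2 also show that the largest possible information $\mathrm I(S;\omega,A)$ is of order $mw$ whenever $mw\le n$. An exponential dependence on the number of bits read from each draw, as in (3), also occurs in estimation under communication constraints [20].

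Finally, we give an explicit bound at the value of $\gamma$ chosen in [2]. Let $U_\beta(e)$ be the Clopper-Pearson upper limit for $e$ errors among $n$ examples [21]. It is the $(1-\beta)$-quantile of the Beta distribution with parameters $e+1$ and $n-e$, with $U_\beta(n)=1$. Every fixed $h$ satisfies $\mathbb P\{L(h)>U_\beta(n\widehat L(h))\}\le\beta$.

**Corollary 3.** *Let $\delta\in(0,1)$ and $\gamma=\frac12\sqrt{n\ln(3/\delta)}$. Every classifier $H$ built from $k$ adaptively chosen predictions of CGC satisfies*

$$\mathbb P\{L(H)>U_\beta(n\widehat L(H))\}\le\delta,\qquad\text{where}\quad\beta=\frac{2\delta}3\,e^{-2\sqrt{k\ln(3/\delta)}}.$$

*Proof.* With $x=\ln(3/\delta)$ we have $\kappa=x/4$, so Lemma 1 gives $\mathbb P\{\mathrm{KL}(Q_S\|P)>x\}\le\delta/3$. Apply Corollary 1 with $b=1$ and $K=x$, taking as $D(\omega,a)$ the samples on which the limit fails for the classifier built from $(\omega,a)$. $\square$

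## 4 Discussion

The effect of the period is easiest to see at the scale of [2], where $\kappa$ is a fixed positive constant. Then

$$\Lambda\asymp\min\left\{n,\ \frac kb,\ \sqrt{\frac{k\,2^b}{b}}\right\},$$

and by Theorem 3(iii) this rate is attained with ordinary i.i.d. test inputs. As $b$ increases, $\Lambda$ first grows, since the labels of one draw can be combined to deduce other labels. It then decreases, since there are fewer draws. For example, let $n$ be a power of two and $k=n\log_2n$.

| Policy | Number of draws | Order of the worst-case gap |
|---|---|---|
| Redraw at every prediction (CGC) | $n\log_2n$ | $(\ln n/n)^{1/4}$ |
| Redraw every $\log_2n$ predictions | $n$ | $1$ |
| Never redraw (CDP) | $1$ | $n^{-1/2}$ |

The intermediate policy uses fewer draws than CGC, so composition gives it the better privacy guarantee. Yet it is the only one of the three whose observer can predict purely random training labels with a constant advantage.

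The safety of CGC cannot be explained by a finer account of its DP parameters. Let $\mathcal F$ contain only the two constant classifiers, with $\pi$ uniform and $\gamma\le n$. Given the sample, the answers of CGC are independent signs of mean $\tanh(\frac\gamma{2n}\sum_iY_i)$. For two neighboring samples with label sums $0$ and $2$, or $-1$ and $1$, these means differ by at least $\gamma/(2n)$. By Hoeffding's inequality the samples can be told apart with error probability at most $e^{-k\gamma^2/(32n^2)}$. Throughout the range

$$n^2/\gamma^2\ll k\ll n^3/\gamma^2,$$

CGC therefore has no nontrivial DP guarantee in general, while the gap of every observer tends to zero.

The constants in the upper bounds are small enough to be used. Take $n=10^5$, $\delta=0.05$ and $k=10^6$. Corollary 3 gives $\ln(1/\beta)<4051$, so with probability at least $0.95$

$$L(H)\le\widehat L(H)+\sqrt{\frac{\ln(1/\beta)}{2n}}\le\widehat L(H)+0.143.$$

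For the same values, Theorem 1 is vacuous with either of the linear estimates $k\kappa/2$ and $k\ln2$.

Three questions remain open: the best constants in Theorem 3, the optimal dependence on $\delta$ in Corollary 3, and the rate for i.i.d. queries when $b>1$ and $\gamma\gg\sqrt n$.
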